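# A Short Proof that Crossing-the-Curl Solves the Linear-Quadratic GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Cholesky factor is learned one row at a time, each row inherits the errors of the rows above it. The errors in the covariance it represents behave better: they occupy different entries, so their squares add. We use this observation to give a short, self-contained proof of the main result of Gemp and Mahadevan, that stagewise *Crossing-the-Curl* converges globally for the $N$-dimensional Wasserstein Linear-Quadratic GAN at stochastic rate $\mathcal O(N/k)$. One scalar recursion controls the stages. No convergence theorem for Variational Inequalities, concentration inequality, or burn-in is needed. We also shorten their companion result, that the usual training maps are not quasimonotone on the full system, to a sign test on the boundary and one exceptional case.

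## 1 Introduction

A builder who stacks a tower can measure each floor against the blueprint or against the floor beneath it. The first measurement mixes his latest mistake with all the earlier ones. The second isolates it, and is all he needs as long as the tower is still nearly upright. In this paper we take the second measurement for a training procedure that builds a generator row by row.

That procedure is due to Gemp and Mahadevan [6]. It trains the Linear-Quadratic GAN (LQ-GAN) by learning the mean, then the variances, then the rows of a triangular matrix, each with a map called *Crossing-the-Curl*. Their argument establishes monotonicity for each subsystem, protects the variance stage with a Hoeffding bound, and imports rates from stochastic optimization and Variational Inequalities (VIs). They remark that errors compound from row to row, but do not bound the effect.

Our contributions are as follows (all proofs are in the appendix):

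- An elementary proof of global $\mathcal O(N/k)$ convergence that includes the errors passed between stages (Theorem 1).
- One short argument, valid for every dimension and mean, that the unstaged maps are neither quasimonotone nor globally Hurwitz (Proposition 2).
- Corrections to two constants in the pseudocode of [6], a divisor and a step size. The claimed rate fails with either printed value (Appendix A.6).

## 2 Generative Adversarial Networks

A GAN [7] is a minimax game between a generator, which transforms noise into samples, and a discriminator, which scores them against data. The case of a linear generator and a quadratic discriminator was studied by Nagarajan and Kolter [11] and Feizi et al. [5]. Daskalakis et al. [4] used covariance learning to illustrate the instability of gradient descent.

Crossing-the-Curl was found independently by Balduzzi et al. [2] under the name *Symplectic Gradient Adjustment*. Later work gives global rates for the related Hamiltonian methods on sufficiently bilinear games [1, 10], and local guarantees for the adjustment on manifolds [14]. For the stagewise theorem, we know of no argument other than the one in [6].

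## 3 The Wasserstein Linear-Quadratic GAN

The data $y\in\mathbb R^N$ have mean $\mu$ and covariance $\Sigma\succ0$, with extreme eigenvalues $\lambda\le\Lambda$. We assume $\mathbb E\|y\|^8<\infty$, which covers both the bounded and the Gaussian data of [6]. Norms are Euclidean for vectors and Frobenius for matrices.

The generator is $z\mapsto Az+b$, where $z$ has mean zero and identity covariance, and $A$ is lower triangular with positive diagonal. The discriminator is $y\mapsto y^\top W_2y+w_1^\top y$, with $W_2$ symmetric. Write $\theta=(A,b)$ and $w=(W_2,w_1)$, and let $\mathcal X$ be the open convex set of pairs $(w,\theta)$. The game is $\min_\theta\max_w V$, where

$$V=-\langle w,h(\theta)\rangle,\qquad h(\theta)=\big(AA^\top+bb^\top-\Sigma-\mu\mu^\top,\;\; b-\mu\big).$$

Its equilibrium is $w=0$, $b=\mu$, $A=A^*$, where $A^*$ is the Cholesky factor of $\Sigma$.

The map of the game is $F=(-\nabla_wV,\nabla_\theta V)$, with Jacobian $J$. A map $\Phi$ is *quasimonotone* if $\langle\Phi(x'),x-x'\rangle>0$ implies $\langle\Phi(x),x-x'\rangle\ge0$ for all $x,x'\in\mathcal X$. It is *globally Hurwitz* if, at every point of $\mathcal X$, all eigenvalues of its Jacobian have positive real part.

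## 4 Crossing-the-Curl

The maps of interest are

$$F_{cc}=\tfrac12(J^\top-J)F,\qquad F_{lin}=(\alpha I+\beta J^\top-\gamma J)F.$$

The second family contains $F$, $F_{cc}$, consensus optimization, and linearized extragradient. Let $H$ be the Jacobian of $h$, and let $S$ be the Hessian of $\langle w,h\rangle$ in $\theta$. Then

$$F=\begin{bmatrix}h\\-H^\top w\end{bmatrix},\qquad J=\begin{bmatrix}0&H\\-H^\top&-S\end{bmatrix},$$

and block multiplication gives the following.

**Proposition 1.** *With $p=\beta+\gamma$ and $q=\beta-\gamma$,*

$$F_{cc}=\begin{bmatrix}HH^\top w\\H^\top h\end{bmatrix},\qquad F_{lin}=\begin{bmatrix}\alpha h+pHH^\top w\\ pH^\top h+(qS-\alpha I)H^\top w\end{bmatrix}.\tag{1}$$

Under $F_{cc}$, the generator ignores the discriminator and descends $\frac12\|h\|^2$. This suggests measuring progress by the mismatch in moments. Formula (1) holds for any smooth $h$, so it also gives the three subsystem maps of [6]:

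| Subsystem | $h$ | Map (discriminator, generator) |
|---|---|---|
| Mean $b$ | $b-\mu$ | $(w,\ b-\mu)$ |
| Standard deviation $a$ of coordinate $i$ | $a^2-\Sigma_{ii}$ | $\big(w,\ (a^2-\Sigma_{ii})/(2a)\big)$, after division by $4a^2$ |
| Off-diagonal part $u$ of row $d$ | $Lu-s$ | $\big(LL^\top w,\ L^\top(Lu-s)\big)$ |

In the last line, $L$ is the leading $(d-1)\times(d-1)$ block of $A$, and $s=(\Sigma_{id})_{i<d}$.

### 4.1 Discussion & Relation to Other Methods

Gradient regularization $F_{reg}$, unrolling $F_{unr}$, and alternating descent $F_{alt}$ are also examined in [6]. Each is a polynomial map with generator block

$$H^\top(\kappa h-w)\tag{2}$$

for a constant $\kappa$. Adding $\eta\|h\|^2$ to the generator's loss gives $\kappa=2\eta$. Differentiating through $m$ discriminator steps of size $\rho$ gives $\kappa=2m\rho$. Alternation gives $\kappa=\rho$ or $\kappa=0$, depending on who moves first.

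## 5 Analysis of the Full System

We begin with the obstruction that motivates training in stages [6, Propositions 3 and 4].

**Proposition 2.** *For every $N$, $\mu$ and $\Sigma$, the maps $F_{reg}$, $F_{unr}$, $F_{alt}$, and $F_{lin}$ with $(\alpha,\beta,\gamma)\ne0$ are neither quasimonotone nor globally Hurwitz.* See Appendix A.5.

The original treatment of quasimonotonicity for $F_{lin}$ takes nine lemmas, for $N=1$ and $\mu=0$. We use instead that the game is even in $A_{NN}$. Every map is therefore tangent to the face $A_{NN}=0$, and the sign of one normal derivative decides all but one case.

We now describe the stagewise procedure [6, Algorithm 1]. It has $N+1$ stages, each with steps $t=1,\dots,K$, for a total of $k=(N+1)K$ steps. Every step draws $B\ge1$ fresh independent samples $y_1,\dots,y_B$. The procedure uses a floor $\varepsilon$ (called $\sigma_{\min}$ in [6]) and a step size constant $c$, with

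$$0<\varepsilon<\min_iA^*_{ii},\qquad c\ge2/\lambda.\tag{3}$$

Constants in $\mathcal O(\cdot)$ may depend on the problem, the parameters and the starting point, but never on $t$ or $K$.

### 5.1 Learning the Mean and the Variances

Starting from any $b_0$, and writing $\bar y_t$ for the minibatch mean, set

$$b_t=b_{t-1}-\frac{b_{t-1}-\bar y_t}{t+1}.\tag{4}$$

Freeze $b=b_K$. All later steps use the estimate $\hat\Sigma_t=\frac1B\sum_j(y_j-b)(y_j-b)^\top$.

Next, for all coordinates $i$ in parallel, start from any $a_{i,0}\ge\varepsilon$ and set

$$a_{i,t}=\max\Big\{\varepsilon,\ a_{i,t-1}-\frac1{t+1}\cdot\frac{a_{i,t-1}^2-(\hat\Sigma_t)_{ii}}{2a_{i,t-1}}\Big\}.\tag{5}$$

Freeze $a_i=a_{i,K}$. Update (4) is a running average. So is (5), up to clipping and a small perturbation, once it is squared.

**Proposition 3.** *We have $\mathbb E\|b-\mu\|^4=\mathcal O(1/K^2)$ and $\mathbb E(a_i^2-\Sigma_{ii})^2=\mathcal O(1/K)$.* See Appendix A.2.

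### 5.2 Learning the Covariance

Put $A_{11}=a_1$. For $d=2,\dots,N$, let $L$ be the block already learned, and let $\hat s_t=((\hat\Sigma_t)_{id})_{i<d}$. Let $\Pi$ be the projection onto the ball $\|u\|^2\le a_d^2-\varepsilon^2$. From any $u_0$ in this ball, take the extragradient steps

$$\hat u_t=\Pi\Big(u_{t-1}-\tfrac c{t+1}L^\top(Lu_{t-1}-\hat s_t)\Big),\qquad u_t=\Pi\Big(u_{t-1}-\tfrac c{t+1}L^\top(L\hat u_t-\hat s_t)\Big).\tag{6}$$

Row $d$ of $A$ is $\big(u_K^\top,\sqrt{a_d^2-\|u_K\|^2},0,\dots,0\big)$.

The discriminator does not enter these updates, and the pseudocode of [6] omits it. It may be left at zero or trained from an arbitrary start. In the latter case each block follows its map from the table, with the step sizes of its stage. In a row stage this means (6) with $(L^\top,0)$ in place of $(L,\hat s_t)$, on any fixed ball about the origin containing the start.

Let $M_d$ be $\Sigma$ with its diagonal overwritten by $a_1^2,\dots,a_N^2$ and its leading $d\times d$ block overwritten by that of $AA^\top$. The two rules agree, since row $i$ of $A$ has norm $a_i$. Note that $M_N=AA^\top$. Stage $d$ replaces $s$ by $Lu_K$ in row and column $d$, and changes nothing else. Hence $Z_d=\|M_d-\Sigma\|^2$ satisfies

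$$Z_1=\sum_i(a_i^2-\Sigma_{ii})^2,\qquad Z_d=Z_{d-1}+2\|Lu_K-s\|^2.\tag{7}$$

The increment is the residual of the very equation that stage $d$ solves. We never need to compare its solution with the true row of $A^*$.

**Proposition 4.** *There is $r>0$, depending only on $\Sigma$ and $\varepsilon$, such that for $d=2,\dots,N$,*

$$\mathbb E\big[(Z_d-Z_{d-1})\,\mathbf 1\{Z_{d-1}\le r^2\}\big]=\mathcal O(1/K).$$

See Appendix A.3. Summing over $d$ leads to the main result.

**Theorem 1.** *Assume (3). For every starting point there is a constant $C$ such that, for every $K\ge1$, the output after $k=(N+1)K$ steps satisfies*

$$\mathbb E\big[\|w\|^2+\|b-\mu\|^2+\|A-A^*\|^2\big]\le\frac{C(N+1)}k.$$

*In particular, with probability at least $1-\delta$ the squared distance to the equilibrium is at most $C(N+1)/(\delta k)$.* See Appendix A.4.

In [6], the rate is asserted on an event of probability $1-\delta$ on which the mean is accurate enough. Theorem 1 implies that form, since conditioning on any such event multiplies the bound by at most $1/(1-\delta)$. As in [6], the factor $N+1$ counts stages and $C$ depends on the problem. The remark in Appendix A.4 gives a version with a dimension-free constant.

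## 6 Conclusion

Each stage of Crossing-the-Curl is a perturbed linear iteration that fits its own group of moments. Measured in those moments, the squared errors of the stages add, and the $\mathcal O(N/k)$ rate follows from a telescoping sum. Proposition 2 rules out two standard routes to a guarantee without stages, although it does not show that the unstaged methods diverge.

## 7 Acknowledgments

The procedure, the subsystem maps, and both main statements originate in [6]. The block form of the adjustment in zero-sum games is standard; see [13, Appendix F]. Lemma 1 is a version of Chung's recursion [3], used as in Nemirovski et al. [12], who also explain how a small step size constant spoils the rate. Kannan and Shanbhag [9, Lemma 3] treat extragradient as a perturbed projected step, as we do. Measuring $AA^\top-\Sigma$ is Wilkinson's backward error viewpoint; see [8, Chapter 10]. Lemma 2 rests on the first-order necessary condition for quasimonotonicity [15], which [6] also uses. We prove what we need from these sources.

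## References

[1] J. Abernethy, K. A. Lai, A. Wibisono. Last-iterate convergence rates for min-max optimization. arXiv:1906.02027.

[2] D. Balduzzi, S. Racanière, J. Martens, J. Foerster, K. Tuyls, T. Graepel. The mechanics of n-player differentiable games. arXiv:1802.05642.

[3] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.* 25, 1954.

[4] C. Daskalakis, A. Ilyas, V. Syrgkanis, H. Zeng. Training GANs with optimism. arXiv:1711.00141.

[5] S. Feizi, F. Farnia, T. Ginart, D. Tse. Understanding GANs: the LQG setting. arXiv:1710.10793.

[6] I. Gemp, S. Mahadevan. Global convergence to the equilibrium of GANs using variational inequalities. arXiv:1808.01531.

[7] I. Goodfellow et al. Generative adversarial nets. *NIPS*, 2014.

[8] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

[9] A. Kannan, U. V. Shanbhag. Optimal stochastic extragradient schemes for pseudomonotone stochastic variational inequality problems and their variants. arXiv:1410.1628.

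[10] N. Loizou, H. Berard, A. Jolicoeur-Martineau, P. Vincent, S. Lacoste-Julien, I. Mitliagkas. Stochastic Hamiltonian gradient methods for smooth games. arXiv:2007.04202.

[11] V. Nagarajan, J. Z. Kolter. Gradient descent GAN optimization is locally stable. arXiv:1706.04156.

[12] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19, 2009.

[13] M. Rosca, Y. Wu, B. Dherin, D. G. T. Barrett. Discretization drift in two-player games. arXiv:2105.13922.

[14] S. Zhang. Local convergence of simultaneous min-max algorithms to differential equilibrium on Riemannian manifold. arXiv:2405.13392.

[15] J.-P. Crouzeix, J. A. Ferland. Criteria for differentiable generalized monotone maps. *Math. Program.* 75, 1996.

## A Appendix

### A.1 A Perturbed Linear Iteration

**Lemma 1.** *Let $c>0$, let $\Pi$ be the projection onto a closed convex set, and for $t=1,\dots,K$ let*

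$$x_t=\Pi\big(x_{t-1}-\tfrac c{t+1}g_t\big),\qquad g_t=Q(x_{t-1}-x^\circ)+\xi_t+\zeta_t,$$

*where $\xi_t$ has mean zero given the past. The data $x_0,x^\circ,Q,\Pi$ and an event $\mathcal E$ may be random, but are determined at time $0$. Write $\mathbb E'X=\mathbb E[X\mathbf 1_{\mathcal E}]$. Suppose that $\Pi x^\circ=x^\circ$ and $Q\succeq I/c$ on $\mathcal E$, and that*

$$\mathbb E'\|x_0-x^\circ\|^2\le G,\qquad \mathbb E'\|g_t\|^2\le G,\qquad\mathbb E'\|\zeta_t\|^2\le \frac G{t+1}.$$

*Then $\mathbb E'\|x_K-x^\circ\|^2\le D/(K+1)$, where $D=\max\{1,6c^2\}\,G$.*

*Proof.* Put $e=x_{t-1}-x^\circ$. On $\mathcal E$, the projection does not increase the distance to $x^\circ$, so

$$\|x_t-x^\circ\|^2\le\|e\|^2-\frac{2\|e\|^2+2c\langle e,\xi_t+\zeta_t\rangle}{t+1}+\frac{c^2\|g_t\|^2}{(t+1)^2}.$$

The $\xi_t$ term has mean zero, and $2c|\langle e,\zeta_t\rangle|\le\frac12\|e\|^2+2c^2\|\zeta_t\|^2$. Therefore $m_t=\mathbb E'\|x_t-x^\circ\|^2$ obeys

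$$m_t\le\frac{t-1/2}{t+1}\,m_{t-1}+\frac D{2(t+1)^2}.$$

We have $m_0\le D$. If $m_{t-1}\le D/t$, then $m_t\le\frac D{t+1}\big(1-\frac1{2t}+\frac1{2(t+1)}\big)\le\frac D{t+1}$. ∎

### A.2 The Mean and the Variances: Proof of Proposition 3

Update (4) gives $b=(b_0+\sum_t\bar y_t)/(K+1)$. For i.i.d. centered scalars,

$$\mathbb E\Big(\sum_{t\le K}X_t\Big)^4=K\,\mathbb EX_1^4+3K(K-1)(\mathbb EX_1^2)^2.$$

Applied to each coordinate, this gives $\mathbb E\|b-\mu\|^4=\mathcal O(K^{-2})$. Also $\mathbb E\|b\|^8=\mathcal O(1)$, because $b$ is a convex combination of $b_0$ and samples. With $\Delta=(b-\mu)(b-\mu)^\top$, we obtain

$$\mathbb E[\hat\Sigma_t\mid\text{past}]=\Sigma+\Delta,\qquad\mathbb E\|\Delta\|^2=\mathcal O(K^{-2}),\qquad\mathbb E\|\hat\Sigma_t\|^4=\mathcal O(1).\tag{8}$$

Now fix $i$. Write $a_t=a_{i,t}$, $v_t=(\hat\Sigma_t)_{ii}\ge0$, $\rho=1/(t+1)$ and $f_t=(a_{t-1}^2-v_t)/(2a_{t-1})$. Before clipping, the update (5) is

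$$a_{t-1}-\rho f_t=(1-\tfrac\rho2)\,a_{t-1}+\tfrac\rho2\,v_t/a_{t-1}>0.$$

Hence $a_t\le(1-\frac\rho2)a_{t-1}+\frac\rho2\max\{\varepsilon,v_t/\varepsilon\}$. By convexity, induction and (8), $\mathbb Ea_t^4=\mathcal O(1)$. Since $|f_t|\le(a_{t-1}+v_t/\varepsilon)/2$, also $\mathbb Ef_t^4=\mathcal O(1)$. Squaring (5) gives

$$a_t^2=\max\big\{\varepsilon^2,\ a_{t-1}^2-\rho\,(a_{t-1}^2-v_t-\rho f_t^2)\big\}.$$

This is the iteration of Lemma 1 on $[\varepsilon^2,\infty)$, with $\mathcal E$ the sure event, $c=Q=1$, and

$$x_t=a_t^2,\qquad x^\circ=\Sigma_{ii}>\varepsilon^2,\qquad\xi_t=\Sigma_{ii}+\Delta_{ii}-v_t,\qquad\zeta_t=-\Delta_{ii}-\rho f_t^2.$$

The moment bounds above and $t\le K$ give $G=\mathcal O(1)$, and the lemma applies. ∎

### A.3 One Row: Proof of Proposition 4

The Cholesky factor is a smooth function of a positive definite matrix, as its recursive formula shows. By (3), we may choose $0<r\le\lambda/2$ so that every symmetric $M$ with $\|M-\Sigma\|\le r$ has a Cholesky factor whose diagonal entries exceed $\varepsilon$. The eigenvalues of such an $M$ lie in $[\lambda/2,2\Lambda]$.

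Work on the event $\mathcal E_d=\{Z_{d-1}\le r^2\}$, which is determined before stage $d$ begins. The leading $d\times d$ block of $M_{d-1}$ and its Cholesky factor are

$$\begin{bmatrix}LL^\top&s\\s^\top&a_d^2\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}L&0\\u^{\circ\top}&\sqrt{a_d^2-\|u^\circ\|^2}\end{bmatrix},\qquad u^\circ=L^{-1}s.$$

By the choice of $r$, the point $u^\circ$ lies in the ball of (6), and that ball has radius at most $\sqrt{2\Lambda}$. The matrix $Q=L^\top L$ has the same eigenvalues as $LL^\top$, so they lie in $[\lambda/2,2\Lambda]$. In particular $Q\succeq I/c$.

Let $\Delta'=(\Delta_{id})_{i<d}$. The direction of the second step in (6) is

$$g_t=L^\top(L\hat u_t-\hat s_t)=Q(u_{t-1}-u^\circ)+\underbrace{L^\top(s+\Delta'-\hat s_t)}_{\xi_t}+\underbrace{Q(\hat u_t-u_{t-1})-L^\top\Delta'}_{\zeta_t}.$$

Both directions in (6) have norm $\mathcal O(1+\|\hat s_t\|)$. Since $\Pi u_{t-1}=u_{t-1}$, it follows that $\|\hat u_t-u_{t-1}\|=\mathcal O(1+\|\hat s_t\|)/(t+1)$. By (8), Lemma 1 applies with $G=\mathcal O(1)$ and gives

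$$\mathbb E\big[\|u_K-u^\circ\|^2\mathbf 1_{\mathcal E_d}\big]=\mathcal O(1/K).$$

Finally, (7) gives $Z_d-Z_{d-1}=2\|L(u_K-u^\circ)\|^2\le4\Lambda\|u_K-u^\circ\|^2$ on $\mathcal E_d$. ∎

### A.4 Adding the Stages: Proof of Theorem 1

The sequence $Z_d$ is nondecreasing, so

$$\min\{Z_N,r^2\}\le Z_1+\sum_{d=2}^N(Z_d-Z_{d-1})\,\mathbf 1\{Z_{d-1}\le r^2\}.$$

Indeed, the right side telescopes to the first $Z_d$ that exceeds $r^2$, or to $Z_N$ if there is none. Propositions 3 and 4 now give

$$\mathbb E\min\{Z_N,r^2\}=\mathcal O(1/K),\qquad\text{and hence}\qquad\mathbb P(Z_N>r^2)=\mathcal O(1/K).\tag{9}$$

Recall that $Z_N=\|AA^\top-\Sigma\|^2$. The Cholesky map is Lipschitz on the closed ball of radius $r$ about $\Sigma$. So if $Z_N\le r^2$, then $\|A-A^*\|^2=\mathcal O(Z_N)$. If $Z_N>r^2$, we use instead

$$\|A-A^*\|^2\le2\sum_ia_i^2+2\operatorname{tr}\Sigma\le4\operatorname{tr}\Sigma+N+Z_1.$$

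By (9) and Proposition 3, both $\mathbb E\|A-A^*\|^2$ and $\mathbb E\|b-\mu\|^2$ are $\mathcal O(1/K)$.

It remains to treat the discriminator, if it is trained. In the first two stages, each block is multiplied by $\prod_{t\le K}\frac t{t+1}=\frac1{K+1}$. For row $d$, the argument of A.3 applies on $\mathcal E_d$ with $Q=LL^\top$, target $0$, and no sampling terms. Off $\mathcal E_d$ the block is bounded, and $\mathbb P(\mathcal E_d^c)=\mathcal O(1/K)$ by (9). Hence $\mathbb E\|w\|^2=\mathcal O(1/K)$.

Since $1/K=(N+1)/k$, this proves the mean-square bound. Markov's inequality gives the last assertion. ∎

**Remark (dimension).** Fix $\varepsilon,c,\lambda,\Lambda$ with $\varepsilon^2<\lambda/2$, and fix bounds on each $\mathbb Ey_i^8$ and on each starting coordinate. Squared diagonal entries of a Cholesky factor are at least the smallest eigenvalue of the matrix, so we may take $r=\lambda/2$. The constant $G$ is independent of $N$ in A.2 and at most linear in $N$ in A.3. Thus (9) becomes a bound per matrix entry,

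$$N^{-2}\,\mathbb E\min\big\{\|AA^\top-\Sigma\|^2,\ \lambda^2/4\big\}\le C_0(N+1)/k,$$

with $C_0$ independent of $N$.

### A.5 A Test on the Boundary: Proof of Proposition 2

Write $a=A_{NN}$. Let $\Gamma$ be the face of $\mathcal X$ on which $a=0$ and the other diagonal entries of $A$ are positive.

**Lemma 2.** *Let $\Phi$ be a polynomial map, not identically zero on $\Gamma$, whose $a$-component is $a\varphi$ for a polynomial $\varphi$. If $\varphi<0$ somewhere on $\Gamma$, then $\Phi$ is neither quasimonotone nor globally Hurwitz.*

*Proof.* A nonzero polynomial cannot vanish on an open set, so some $x_0\in\Gamma$ has $\varphi(x_0)<0$ and $\Phi(x_0)\ne0$. Let $e$ be the unit vector in direction $a$. Row $a$ of the Jacobian $D\Phi(x_0)$ is $\varphi(x_0)e^\top$, so $\varphi(x_0)$ is an eigenvalue. By continuity, the Jacobian has an eigenvalue with negative real part at nearby points of $\mathcal X$.

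For $x$ near $x_0$, let $v$ be the projection of $e$ onto $\Phi(x)^\perp$. At $x_0$ we have $v=e$, so $v^\top D\Phi(x)v<0$ at nearby $x\in\mathcal X$. For such $x$, the function $t\mapsto\langle\Phi(x+tv),v\rangle$ passes from positive to negative at $t=0$. This violates quasimonotonicity. ∎

*Proof of Proposition 2.* Let $W_{NN}$ and $h_{NN}$ be the last diagonal entries of $W_2$ and of the matrix part of $h$. The variable $a$ enters $h$ only as a term $a^2$ in $h_{NN}$. Differentiating $\langle w,h\rangle$ gives

$$(H^\top w)_a=2aW_{NN},\quad(H^\top w)_b=2W_2b+w_1,\quad(Sv)_a=2W_{NN}v_a,\quad(Sv)_b=2W_2v_b.$$

For the maps (2), $\varphi=2(\kappa h_{NN}-W_{NN})$ is negative when $W_{NN}$ is large. Their $b$-component is $-w_1$ plus terms free of $w_1$, so it is not identically zero on $\Gamma$. Lemma 2 applies.

For $F_{lin}$, formula (1) gives

$$\varphi=2\big(p\,h_{NN}-\alpha W_{NN}+2qW_{NN}^2\big).$$

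Suppose $(p,\alpha)\neq0$. The $w_1$-component, $\alpha(b-\mu)+p(2W_2b+w_1)$, is then not identically zero on $\Gamma$. On $\Gamma$, the entry $h_{NN}=\sum_{j<N}A_{Nj}^2+b_N^2-\Sigma_{NN}-\mu_N^2$ takes both signs. If $p\ne0$, choose $W_{NN}=0$ and $p\,h_{NN}<0$. If $p=0$, choose $W_{NN}$ small with the sign of $\alpha$. Either way $\varphi<0$, and Lemma 2 applies.

Finally, suppose $p=\alpha=0$ and $q\ne0$. Then $F_{lin}=(0,\,qSH^\top w)$, whose Jacobian is singular. Fix $A$ and a unit vector $e\in\mathbb R^N$, and follow the line $W_2=I$, $b=te$, $w_1=-(2+q)te$. The inner product of $F_{lin}$ with the velocity of this line is $-2q^2t$. It passes from positive to negative, so $F_{lin}$ is not quasimonotone. ∎

### A.6 Comparison with the Printed Pseudocode

This subsection is not needed for the proofs above. It accounts for the three differences between (4)–(6) and [6, Algorithm 1].

**The divisor.** The pseudocode centers a fresh minibatch at $b$ but divides by $B-1$. This multiplies $\hat\Sigma_t$ by $B/(B-1)$. The argument of A.2 then shows that $a_i^2$ tends to $B\Sigma_{ii}/(B-1)$, which is the wrong limit. The divisor must be $B$.

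**The step size.** In our normalization the pseudocode has $c=2$, which satisfies (3) when $\lambda\ge1$. For small $\lambda$ this choice can miss the rate even with exact moments. Take $N=2$, $\Sigma_{11}=\Sigma_{12}=1/8$, $\Sigma_{22}=1$ and $u_0=0$.

By A.2, $2a_1^2\to1/4$ and $u^\circ=\Sigma_{12}/a_1=A^*_{21}+\mathcal O(K^{-1/2})$. For large $K$, the iterates stay between $0$ and $u^\circ$, and the projection is inactive. Each step multiplies $u-u^\circ$ by $1-\tau+\tau^2$, where $\tau=\frac{2a_1^2}{t+1}\le\frac1{3(t+1)}$. So $|u_K-A^*_{21}|^2$ is at least a positive constant times $K^{-2/3}$, and some condition on $c$ is unavoidable.

Convergence itself holds for every $c>0$. With $\nu=\min\{c\lambda/2,\,1/2\}$, the computation in Lemma 1 gives $m_t\le(1-\frac\nu{t+1})m_{t-1}+\mathcal O(t^{-2})$ in a row stage. Multiplying by $(t+2)^\nu$ and summing yields $m_K=\mathcal O(K^{-\nu})$. Appendix A.4 then goes through at that rate.

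**The projection.** The text of [6] specifies a ball projection, which we have used. Its pseudocode instead sends a point $u$ outside the ball to $P(u)=a_du/\sqrt{\|u\|^2+\varepsilon^2}$. Theorem 1 holds for this rule too.

The map $P$ fixes the boundary sphere and has radial derivative in $(0,\varepsilon^2/a_d^2]$ outside it. On $\mathcal E_d$, compactness gives $\varepsilon^2/a_d^2\le\vartheta$ for a constant $\vartheta<1$. So $P(u)$ has norm below $a_d$ and lies between $u$ and $\Pi u$. It is therefore no farther from $u^\circ$ than $u$ is, which is the only property of the projection used in Lemma 1.

Put $R_t=(1+\|\hat s_t\|)/(t+1)$. On $\mathcal E_d$, the distance $\delta_t$ from $u_t$ to the ball obeys $\delta_t\le\vartheta\delta_{t-1}+\mathcal O(R_t)$, so Minkowski's inequality gives $\mathbb E[\delta_t^2\mathbf 1_{\mathcal E_d}]=\mathcal O(t^{-2})$. Since $\|\hat u_t-u_{t-1}\|\le\delta_{t-1}+\mathcal O(R_t)$, the bound on $\zeta_t$ in A.3 still holds, and the rest of the proof is unchanged.
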